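# The Worst-Case Rate of Averaged Operator Iteration with a Residual Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The line search of Giselsson, Fält and Boyd replaces a step of averaged iteration by a candidate point whose fixed-point residual is at most $1-\epsilon$ times that of the nominal step. We determine how fast any method can be under this test, if its candidates are built from the residuals at earlier iterates and nominal points. Over nonexpansive operators in unrestricted dimension, the best worst-case residual after $N$ iterations has order $1/\sqrt{N\log(2+\min\{N,1/\epsilon\})}$, compared with $1/N$ without the test. The lower bound allows exact search over the span of these residuals, includes $\epsilon=0$, and holds for Douglas-Rachford splitting and ADMM on convex problems. If the test only forbids an increase of the residual, an exact line search recovers the rate $1/N$.

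## 1 Introduction

Douglas-Rachford splitting, the alternating direction method of multipliers (ADMM), and many other first-order algorithms look for a fixed point $x^\star$ of a nonexpansive operator $S:\mathbb R^n\to\mathbb R^n$. With $r(x)=Sx-x$ and $\bar\alpha\in(0,1)$, they repeat the *nominal step*
$$x^{k+1}=x^k+\bar\alpha\, r(x^k).\tag{1}$$
After $N$ steps the residual is $O(D/\sqrt N)$, where $D=\|x^0-x^\star\|$. This exponent is sharp for (1), see [3].

Giselsson, Fält and Boyd [10] proposed to speed up (1) with a line search. A candidate replaces the nominal point if its residual norm is at most $1-\epsilon$ times that of the nominal point. They prove that the residual still tends to zero. They also note that the search direction can be any linear combination of earlier residuals. When $S=S_2S_1$ with $S_1$ affine, searching these directions takes no extra evaluations of $S_1$. It is natural to ask how much the best such search can gain.

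There is reason to expect a large gain. The Halpern iteration [11] uses only such directions and has residual at most $2D/(N+1)$ [16]. For affine $S$, minimizing the residual over these directions is GMRES, which does at least as well. In smooth convex minimization, minimizing the objective over the span of past gradients is an optimal method [5].

We show that for nonlinear $S$ the test removes almost all of this gain. Let
$$\Lambda(N,\epsilon)=\log\big(2+\min\{N,1/\epsilon\}\big),$$
where $1/0=\infty$. For each $N$ and $\epsilon$ we construct one operator, in dimension $O(N)$, on which *every* sequence that uses these directions and obeys the test has residual at least
$$c\,D\big/\sqrt{N\Lambda(N,\epsilon)}$$
after $N$ iterations. We also give a search that attains this bound up to a constant, so the logarithm is the true gain. The obstruction is the demand for a sufficient decrease. A method that only has to keep the residual from increasing can reach $2D/(N+1)$.

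The closest earlier lower bound is that of Park and Ryu [18]. It equals $2D/(N+1)$, applies to all methods that move in the span of past residuals, and has been extended to methods that use derivatives [13]. Bounds of order $1/\sqrt N$ are known for particular iterations, such as (1). To our knowledge, no bound of larger order than $1/N$ was known for the whole class considered here.

Residual tests are also common safeguards for Anderson acceleration. Garstka, Cannon and Goulart [8] report that enforcing a strict decrease tends to slow their solver. Jia, Shehu and Yao [14] study the evaluation cost of safeguarding, and point out that a descent test alone carries no rate certificate. Lerman and Zhang [15] give examples on which Anderson acceleration with fixed memory gains nothing. Our lower bound does not depend on how the candidates are selected from the span.

Section 2 defines the class of methods and states the results. Section 3 describes the worst-case operator, and Section 4 transfers it to convex optimization. Section 5 discusses variations of the method.

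## 2 The class of methods

### 2.1 Residual test

All norms are Euclidean. Expanding $\|Sx-Sy\|^2\le\|x-y\|^2$ gives
$$M(x,y):=\langle r(x)-r(y),\,y-x\rangle\ \ge\ \tfrac12\|r(x)-r(y)\|^2.\tag{2}$$
As in [10], we write
$$r^k=r(x^k),\qquad \bar x^k=x^k+\bar\alpha r^k,\qquad \bar r^k=r(\bar x^k).$$
Applying (2) to $x^k$ and $\bar x^k$ gives
$$\|\bar r^k\|^2\le\|r^k\|^2-\tfrac{1-\bar\alpha}{\bar\alpha}\|\bar r^k-r^k\|^2.\tag{3}$$

Let $\sigma\in[0,1]$ and $\epsilon\in[0,1)$. We call a sequence $(x^k)$ *$(\sigma,\epsilon)$-admissible* if, for every $k$, either $x^{k+1}=\bar x^k$ or both of the following hold:
$$x^{k+1}\in V^k:=x^0+\operatorname{span}\{r^0,\bar r^0,\dots,r^k,\bar r^k\},\tag{4}$$
$$\|r^{k+1}\|^2\le(1-\epsilon)^2v_k,\qquad v_k:=\sigma\|\bar r^k\|^2+(1-\sigma)\|r^k\|^2.\tag{5}$$
The test in [10] has $\sigma=1$ and $\epsilon>0$. A smaller $\sigma$ asks for only a fraction of the nominal decrease. By (3), every admissible sequence satisfies
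$$v_{k+1}\le\|r^{k+1}\|^2\le v_k.\tag{6}$$

We place no limit on step lengths, memory, or the number of candidates examined. The choice of $x^{k+1}$ may use complete knowledge of $S$.

### 2.2 Worst-case analysis

The proofs are in Appendix A. We begin with the main result.

**Theorem 1.** *Let $\bar\alpha\in(0,1)$ and $\sigma\in(0,1]$. There is a $c>0$, depending only on $\bar\alpha$ and $\sigma$, with the following property. For all $N\ge1$ and $\epsilon\in[0,1)$, there are a nonexpansive $S:\mathbb R^n\to\mathbb R^n$ with $n\le N/c$, a fixed point $x^\star$, and a point $x^0\neq x^\star$, such that every $(\sigma,\epsilon)$-admissible sequence from $x^0$ satisfies*
$$\|r^N\|\ \ge\ \frac{c\,\|x^0-x^\star\|}{\sqrt{N\Lambda(N,\epsilon)}}.$$

For fixed $\epsilon>0$, then, no admissible method improves the worst case of (1) by more than a constant factor. For $\epsilon=0$ the factor is $O(\sqrt{\log N})$.

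To show that the bound is sharp, we use the following *chord search*. In iteration $k$, the candidates are
$$\hat x=(1-s)\bar x^k+sx^j,\qquad 0\le j\le k,\quad s\in\{1,\tfrac12,\tfrac14,\dots\},\quad s\ge\max\{8\epsilon,(k+1)^{-1/4}\}.$$
If some candidate satisfies
$$\|r(\hat x)\|\le(1-s/8)\|\bar r^k\|,\tag{7}$$
then any such candidate becomes $x^{k+1}$. Otherwise the nominal step is taken. The sequence is $(\sigma,\epsilon)$-admissible for every $\sigma$.

**Theorem 2.** *Let $S:\mathbb R^n\to\mathbb R^n$ be nonexpansive with a fixed point $x^\star$, and let $\bar\alpha\in(0,1)$ and $\epsilon\in[0,1)$. For all $N\ge1$, the chord search satisfies*
$$\|r^N\|\ \le\ \frac{C\,\|x^0-x^\star\|}{\sqrt{N\Lambda(N,\epsilon)}},$$
*where $C$ depends only on $\bar\alpha$.*

This determines the optimal rate for all $\sigma>0$. We turn to $\sigma=0$, where the candidate is compared with the current iterate only.

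**Theorem 3.** *Let $\bar\alpha\in(0,1)$ and $\sigma=0$. The conclusion of Theorem 1 holds for all $\epsilon\in(0,1)$ and $N\ge1/\epsilon$, with $c$ depending only on $\bar\alpha$.*

When $\sigma=\epsilon=0$ the obstruction disappears. Let $\beta_k$ be the largest $\beta\in[0,\frac1{k+2}]$ such that
$$\|r(\beta x^0+(1-\beta)Sx^k)\|\le\|r^k\|.$$
It exists because the condition is closed and holds at $\beta=0$. Set
$$x^{k+1}=\beta_kx^0+(1-\beta_k)Sx^k.\tag{8}$$

**Theorem 4.** *Let $S:\mathbb R^n\to\mathbb R^n$ be nonexpansive with a fixed point $x^\star$. The sequence (8) is $(0,0)$-admissible and satisfies $\|r^N\|\le2\|x^0-x^\star\|/(N+1)$ for all $N\ge0$.*

This equals the lower bound in [18]. So, given an exact line search, monotonicity of the residual costs no iterations in the worst case.

## 3 A worst-case operator

The operator has three parts: a slowly contracting spiral, a valley in the residual norm around the spiral, and a sequence of gates along the valley. Combining a slowly turning orbit with Kirszbraun's extension theorem goes back to Genel and Lindenstrauss [9]. The gates adapt the standard device of revealing coordinates one at a time [17].

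**Parameters.** We take a large integer $m$, then a large constant $L_0$, and then assume $N\ge N_0$. These three constants depend only on $\bar\alpha$ and $\sigma$, and are fixed in Appendix A.1. Let
$$L=L_0\Lambda(N,\epsilon),\qquad \eta=\frac1{20mN},\qquad \theta=\sqrt{\eta/L},\qquad \mu=\sqrt{\eta L},\qquad \delta=\eta\theta^2=L\theta^4,$$
$$b=\frac1{2\mu}=10Nm\theta,\qquad \rho=\frac1{200},\qquad d_0=\frac{\eta}{4000},\qquad d_1=\frac{\max\{\eta,\epsilon\}}{4000}.$$
The residual will stay of order $\theta$. One step along the spiral lowers its square by order $\delta$.

**The spiral.** Let $J=\lceil b\rceil$ and identify $\mathbb C^J$ with $\mathbb R^{2J}$. Define
$$A=\operatorname{diag}(\mathrm i j/J-\mu)_{j=1}^J,\qquad \gamma(t)=J^{-1/2}e^{tA}(1,\dots,1),\qquad E=e^{\theta A}.$$
Then $E\gamma(t)=\gamma(t+\theta)$ and $\|Eu\|=e^{-\eta}\|u\|$.

Let $d(u)$ be the distance from $u$ to $\gamma([0,b])$. By Lemma 1 below, every $u$ in the tube $U=\{u: d(u)\le2\rho\}$ has a unique nearest point $\gamma(t(u))$ on this arc. We write
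$$u=\gamma(t(u))+d(u)\,\nu(u),$$
where $\nu(u)$ is a unit vector, or zero if $d(u)=0$.

**The valley.** Define
$$\Phi(d)=50\,\theta\big(\sqrt{\min\{d,\rho\}}-\sqrt{d_1}\big)_+,$$
$$h(d)=\min\{d,d_0\}+1250\,\theta^2\log\max\{1,d/d_1\}\qquad(0\le d\le\rho).$$
Let $h$ decrease linearly to zero on $[\rho,2\rho]$. Put $Q(u)=u-h(d(u))\nu(u)$ on $U$, and $Q(u)=u$ elsewhere.

**The gates.** Define $\omega:[0,b]\to\mathbb R^{10N}$ by
$$\omega_j(t)=\tfrac{\sqrt\eta}{10}\min\{(t-(j-1)m\theta)_+,\ m\theta\}.$$
The map $u\mapsto\omega(t(u))$ is $\sqrt\eta$-Lipschitz on $U$, by Lemma 2. Kirszbraun's theorem says that a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. Let $\zeta$ be such an extension.

**The operator.** On $\mathbb R^{2J}\times\mathbb R\times\mathbb R^{10N}$, let
$$S(u,y,z)=\big(EQ(u),\ \Phi(d(u)),\ \zeta(u)\big),\qquad x^0=(\gamma(0),0,0).\tag{9}$$

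Informally, a method accelerates on a spiral by cutting inward. Moving a distance $d$ inward lowers the squared residual by at most order $\theta^2d$. The term $\Phi(d)^2$ cancels this gain, and the method cannot compensate for it, because no residual near the spiral has a $y$-component. Keeping $S$ nonexpansive requires an extra contraction of order $\int\Phi'^2$, which produces the logarithm.

The gates limit the progress along the spiral to $O(1)$ nominal steps per iteration. A method could still escape by advancing without lowering its residual, until it is high enough above the valley floor to climb out. The decrease required by (5) prevents this.

## 4 Optimization algorithms

### 4.1 Douglas-Rachford splitting

For proper closed convex $f$ and $g$ and a parameter $\lambda>0$, Douglas-Rachford splitting is the averaged iteration of $R_{\lambda g}R_{\lambda f}$, where $R_{\lambda f}=2\operatorname{prox}_{\lambda f}-I$.

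**Corollary 1.** *For every given $\lambda>0$, the operator in Theorems 1 and 3 can be taken to be $R_{\lambda g}R_{\lambda f}$, where $f$ is the indicator function of a subspace and $g$ is proper closed and convex.*

*Proof.* We use Fitzpatrick's function [7]. Let $S$ be the operator from the theorem, and put $p_x=(x+Sx)/2$ and $q_x=(x-Sx)/2$. Define
$$F(p,q)=\sup_x\ \{\langle p,q_x\rangle+\langle p_x,q\rangle-\langle p_x,q_x\rangle\}.$$
Nonexpansiveness gives $\langle p_x-p_y,q_x-q_y\rangle\ge0$. So at $(p_y,q_y)$ the supremum is attained by $x=y$. Hence $F$ is proper closed and convex, and $(q_y,p_y)\in\partial F(p_y,q_y)$. This means that $\operatorname{prox}_F(y,y)=(p_y,q_y)$.

Let $g=F/\lambda$, and let $f$ be the indicator function of $\{(p,q):q=0\}$. Then
$$R_{\lambda g}R_{\lambda f}(y,-y)=R_{\lambda g}(y,y)=(Sy,-Sy).$$
By (4), an admissible sequence from $(x^0,-x^0)$ has the form $(x^k,-x^k)$ with $(x^k)$ admissible for $S$. All norms are multiplied by $\sqrt2$. Halving $c$ accounts for the doubled dimension. $\square$

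Here $R_{\lambda f}$ is linear, so the operator has the form $S_2S_1$ with $S_1$ affine. We do not claim that $S_2$ is cheap to evaluate, but the bound holds even if its evaluations are free.

### 4.2 ADMM

For the constraint $x-z=0$, the ADMM operator in [10, Section 4.3] is the composition of the reflected proximal operators of the two objective terms. Corollary 1 therefore holds for ADMM as well.

## 5 Line search variations

**Subspace minimization.** Choosing $x^{k+1}$ to minimize $\|r\|$ over $V^k$, or over $x^0+\operatorname{span}\{r^0,\dots,r^k\}$, gives a $(1,0)$-admissible sequence. By Theorem 1, this exact nonlinear version of GMRES has worst-case residual $\Omega(D/\sqrt{N\log N})$.

**Anderson acceleration.** Anderson candidates are affine combinations of past iterates and their images, so they satisfy (4). Theorems 1 and 3 apply for any memory, regularization and restart rule, provided that the safeguard is (5) and rejected points are discarded. In particular, Theorem 3 covers the descent test $\|r(\hat x)\|\le(1-\epsilon)\|r^k\|$ discussed in [8, 14].

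**Using rejected points.** Condition (4) cannot be dropped. One could run the Halpern iteration on the side and offer its iterates as candidates, whether or not the earlier ones were accepted. With $\sigma=1$ this gives $\|r^N\|\le 2D/((1-\epsilon)(N+1))$. Our lower bounds also do not cover nonmonotone safeguards such as those in [2, 8].

**Cost of the chord search.** Iteration $k$ examines $O(k\log k)$ candidates. If $S=S_2S_1$ with $S_1$ affine, they need no further evaluations of $S_1$. The purpose of this search is to show that Theorem 1 is sharp, and we have not tried to reduce its cost.

## A Proofs of the results in Section 2

### A.1 Proof of Theorem 1

We first fix the constants. Put $B=m^{3/2}$ and $B'=B+16m$. Choose $m\ge4800$ so that
$$\frac{m^2}{400}>B+1+4m,\qquad (1-\sigma)B'+\sigma\Big(80+\big((1-\bar\alpha)\sqrt{B'}+6\big)^2\Big)\le B.\tag{10}$$
The second condition holds for large $m$, because its left side divided by $B$ tends to $1-\sigma+\sigma(1-\bar\alpha)^2<1$.

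Next, we have $\Lambda\ge1$, $d_0=L\theta^2/4000$, $d_0^2=L\delta/4000^2$, and
$$1\le\log(\rho/d_1)\le(1+\log(400m))\Lambda.$$
So we can choose $L_0\ge5m$, depending only on $m$, such that
$$1250\,\theta^2\log(\rho/d_1)\le d_0,\qquad 2(B'+1)\delta<d_0^2.\tag{11}$$

Finally, since $\Lambda\le\log(2+N)$, we can choose $N_0$ independent of $\epsilon$ such that $\mu\le\frac12$ and $B\eta<1$ for $N\ge N_0$. Then $\theta<1/20$ and $1\le b\le\sqrt N$, and the dimension is at most $13N$. It suffices to treat $N\ge N_0$. For smaller $N$ we use the operator for $N_0$, apply (6), and reduce $c$.

Since $\|A\|^2\le2$, we have $\|E-I\|\le\sqrt2\,\theta$ and $\|\gamma''(t)\|\le2$ for $t\ge0$. We need three lemmas. In the first two, $\Delta$ denotes the difference of a quantity between two points $u$ and $u'$. On $U$ we write $p=\gamma(t(u))$ and $w=u-p$. The projection estimates in Lemma 1 follow Federer's argument for sets of positive reach [6].

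**Lemma 1.** *For $s,t\in[0,b]$,*
$$\|\gamma(s)-\gamma(t)\|\ge\tfrac15\min\{1,|s-t|\}.\tag{12}$$
*The parameter $t(u)$ is unique for $u\in U$, and for $u,u'\in U$,*
$$\langle\nu(u),p'-p\rangle\le25\|\Delta p\|^2,\qquad\|\Delta p\|\le2\|\Delta u\|,\qquad\|\Delta w\|\le\|\Delta u\|.\tag{13}$$
*In particular, $\min\{1,|\Delta t|\}\le10\|\Delta u\|$.*

*Proof.* Let $\tau=|s-t|\le J$. Then
$$\|\gamma(s)-\gamma(t)\|^2=(e^{-\mu s}-e^{-\mu t})^2+e^{-\mu(s+t)}\Sigma,\qquad \Sigma=\frac2J\sum_{j=1}^J\Big(1-\cos\frac{j\tau}J\Big).$$
If $\tau\le\pi$, the bound $1-\cos x\ge2x^2/\pi^2$ gives $\Sigma\ge4\tau^2/(3\pi^2)\ge\tau^2/8$. If $\tau\ge\pi$, the sum of the cosines is at most $1/\sin(\tau/2J)$, and $J\sin(\tau/2J)\ge23\tau/48\ge3/2$. Then $\Sigma\ge2/3$. Since $e^{-\mu(s+t)}\ge1/e$ and $8e<25$, (12) follows.

Let $p=\gamma(t)$ be any nearest point to $u$. Optimality gives $(s-t)\langle\nu,\gamma'(t)\rangle\le0$ for $s\in[0,b]$. By Taylor's formula, $\langle\nu,\gamma(s)-p\rangle\le(s-t)^2$. With (12), this proves the first inequality in (13) when $|s-t|\le1$. When $|s-t|\ge1$, we use instead
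$$\langle\nu,\gamma(s)-p\rangle\le\|\gamma(s)-p\|\le5\|\gamma(s)-p\|^2.$$

For $u,u'\in U$ it follows that
$$\langle\Delta u,\Delta p\rangle\ge\big(1-25(d(u)+d(u'))\big)\|\Delta p\|^2\ge\tfrac12\|\Delta p\|^2.$$
This gives the other two inequalities in (13). Taking $u=u'$ gives uniqueness. $\square$

**Lemma 2.** *The map $u\mapsto\omega(t(u))$ is $\sqrt\eta$-Lipschitz on $U$. The operator (9) is nonexpansive and has a fixed point $x^\star$ with $1\le\|x^0-x^\star\|\le2$.*

*Proof.* The functions $\omega_j$ vary on disjoint intervals of length $m\theta$, and $bm\theta=m/(2L)\le1$. Therefore
$$\|\Delta\omega\|^2\le\tfrac\eta{100}|\Delta t|\min\{|\Delta t|,m\theta\}\le\tfrac\eta{100}\min\{1,|\Delta t|\}^2\le\eta\|\Delta u\|^2.$$

By (11), we have $0\le h(d)\le\min\{d,2d_0\}$, and $2\Phi'^2\le h'\le1$ almost everywhere on $[0,\rho]$. Consider the planar curve $d\mapsto(d-h(d),\sqrt2\,\Phi(d))$. On $[0,\rho]$ its squared speed is at most $(1-h')^2+h'\le1$. On $[\rho,2\rho]$ its speed is at most $1+2d_0/\rho=1+\eta/10$.

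For unit vectors $\nu,\nu'$ we have $\|a\nu-a'\nu'\|^2=(a-a')^2+aa'\|\nu-\nu'\|^2$. We apply this with $a=d-h(d)$ and with $a=d$. Writing $G=h(d)\nu$, we obtain on $U$
$$\|\Delta w-\Delta G\|^2+2|\Delta\Phi|^2\le(1+\tfrac\eta{10})^2\|\Delta w\|^2\le\|\Delta w\|^2+0.3\,\eta\|\Delta u\|^2.$$
By (13),
$$-2\langle\Delta p,\Delta G\rangle\le200\,d_0\|\Delta p\|^2\le0.2\,\eta\|\Delta u\|^2.$$
Since $Q=p+w-G$, these two estimates give
$$\|\Delta Q\|^2+2|\Delta\Phi|^2\le(1+\eta/2)\|\Delta u\|^2.\tag{14}$$

On $\{d\ge2\rho\}$, $Q$ is the identity and $\Phi$ is constant, so (14) holds there too. If $u\in U$ and $u'\notin U$, we split the segment between them at a point with $d=2\rho$. Thus (14) holds everywhere. Since $e^{2\eta}\le2$,
$$\|\Delta S\|^2\le e^{-2\eta}\big(\|\Delta Q\|^2+2|\Delta\Phi|^2\big)+\eta\|\Delta u\|^2\le(e^{-3\eta/2}+\eta)\|\Delta u\|^2\le\|\Delta u\|^2.$$

Since $d(0)=e^{-1/2}>2\rho$, the point $x^\star=S(0,0,0)$ has first component zero. It is therefore a fixed point, and
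$$1\le\|x^0-x^\star\|\le\|r^0\|+\|Sx^0-S0\|\le\sqrt2\,\theta+1\le2.\qquad\square$$

The height of the valley floor is
$$\ell(t)=\|\gamma(t+\theta)-\gamma(t)\|^2=e^{-2\mu t}\ell(0).$$
By (12), $\ell(t)\ge\theta^2/70$ on $[0,b]$. Hence, for $s,t\in[0,b]$,
$$\theta^2/100+\delta\le\ell(t)\le2\theta^2,\qquad|\ell(s)-\ell(t)|\le4\delta|s-t|/\theta.\tag{15}$$
The *core* is the set of points $x=(u,0,z)$ with $d(u)\le d_0$. On the core, $Sx=(\gamma(t+\theta),0,\omega(t))$ with $t=t(u)$. There we define the offset
$$\xi(x)=\big(d(u)^2+\|\omega(t)-z\|^2\big)^{1/2}.$$

**Lemma 3.** *Let $x=(u,0,z)$ and $d=d(u)$, and let $t=t(u)$ if $u\in U$.*

*(i) If $d\ge\rho$, then $\|r(x)\|^2\ge3\theta^2$.*

*(ii) If $d\le\rho$ and $t<b$, then*
$$\|r(x)\|^2\ge(1-\epsilon)\Big(\ell(t)-\delta+\tfrac12\min\{d,d_0\}^2+\|\omega(t)-z\|^2\Big).$$

*(iii) If $x$ is in the core and $t<b$, then $\|r(x)\|^2\ge\ell(t)-\delta+(\xi(x)-\sqrt\delta)^2$. If also $t>0$, then $\|r(x)\|^2\le\ell(t)+(\xi(x)+\sqrt\delta)^2$.*

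*(iv) If $x$ is in the core and $t\le b/2$, then $\bar x=x+\bar\alpha r(x)$ is in the core. Its parameter $\bar t$ satisfies $|\bar t-t|\le20\theta$, and $\xi(\bar x)\le(1-\bar\alpha)\xi(x)+3\sqrt\delta$.*

*Proof.* (i) For $4d_1\le d\le\rho$ we have $\Phi(d)^2\ge625\,\theta^2d$. Since $4d_1\le\rho$, this gives $\Phi(\rho)^2\ge3\theta^2$.

(ii) Let $a=\gamma(t+\theta)-\gamma(t)$ and $h=h(d)$. Since $t<b$, we have $\langle\nu,\gamma'(t)\rangle\le0$, and so $\langle\nu,a\rangle\le\theta^2$. The first component of $r(x)$ is
$$a+(d-h)(E-I)\nu-h\nu.$$
We expand its square, using $\langle(E-I)\nu,\nu\rangle\le0$ and $|\langle a,(E-I)\nu\rangle|\le2\theta^2$. This gives
$$\|r(x)\|^2\ge\ell(t)-4\theta^2d+h^2+\Phi(d)^2+\|\omega(t)-z\|^2.\tag{16}$$
Let $\underline d=\min\{d,d_0\}\le h$. In each of the cases $d\le d_0$, $d_0\le d\le4d_1$ and $d\ge4d_1$, we have
$$4\theta^2d\le16\theta^2\underline d+\epsilon\theta^2/250+\Phi(d)^2.$$
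Moreover, $16\theta^2\underline d\le\frac12\underline d^2+128\theta^4\le\frac12\underline d^2+\delta$, and $\theta^2/250\le\ell(t)-\delta$ by (15). Inserting these bounds in (16) proves (ii).

(iii) On the core, $\|r(x)\|^2=\ell(t)-2d\langle\nu,a\rangle+\xi(x)^2$. We have $d\le\xi(x)$ and $\langle\nu,a\rangle\le\theta^2\le\sqrt\delta$, which gives the lower bound. If $0<t<b$, then $\langle\nu,\gamma'(t)\rangle=0$, so $|\langle\nu,a\rangle|\le\sqrt\delta$. This gives the upper bound.

(iv) The first component of $\bar x$ is
$$\bar u=(1-\bar\alpha)\gamma(t)+\bar\alpha\gamma(t+\theta)+(1-\bar\alpha)d\nu.$$
The sum of the first two terms is within $\bar\alpha\theta^2$ of $\gamma(t+\bar\alpha\theta)$. Hence $d(\bar u)\le(1-\bar\alpha)d+\bar\alpha\theta^2\le d_0$. Next, $\|\bar u-u\|\le\sqrt2\,\theta+d_0\le2\theta$, so Lemma 1 gives $|\bar t-t|\le20\theta$. Finally,
$$\omega(\bar t)-\bar z=(1-\bar\alpha)(\omega(t)-z)+(\omega(\bar t)-\omega(t)).$$
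By Lemma 2 the last term has norm at most $2\theta\sqrt\eta=2\sqrt\delta$. The triangle inequality and $\theta^2\le\sqrt\delta$ give the bound on $\xi(\bar x)$. $\square$

We can now prove the theorem. Let $(x^k)$ be admissible. We show by induction that, for $k\le N$, the points $x^0,\dots,x^k$ lie in the core, and that their parameters $t_0,\dots,t_k$ satisfy
$$\tau_k:=\max\{m\theta,t_0,\dots,t_k\}\le(4k+1)m\theta,\qquad v_k\le\ell(\tau_k)+B\delta.\tag{17}$$
The first bound implies $\tau_k\le b/2$. The claim holds for $k=0$, since $v_0\le\ell(0)\le\ell(m\theta)+4m\delta$. Suppose that it holds up to some $k<N$.

*The next iterate is in the core, and $t_{k+1}\le\tau_k+4m\theta$.* For a nominal step this is Lemma 3(iv). Otherwise $x^{k+1}=(u,y,z)$ satisfies (4) and (5).

Let $W$ be the subspace on which $y=0$ and $z_j=0$ for all $j\ge\tau_k/(m\theta)+2$. It contains $x^0$. By Lemma 3(iv) and $m\ge20$, it also contains $Sx^i$ and $S\bar x^i$ for all $i\le k$. Induction on $i$ gives $V^i\subseteq W$ for $i\le k$. So $x^{k+1}\in W$.

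We have $\|r^{k+1}\|^2\le v_k\le2\theta^2+B\delta<3\theta^2$. By Lemma 3(i), $d=d(u)<\rho$. Let $t=t(u)$ and $s=(t-\tau_k)_+/(m\theta)$. At least $s-3$ integers $j$ satisfy
$$\tau_k/(m\theta)+2\le j\le t/(m\theta).$$
For each of them, $z_j=0$ and $\omega_j(t)^2=m^2\delta/100$. Therefore
$$\|\omega(t)-z\|^2\ge sm^2\delta/400\qquad\text{if }s\ge4.\tag{18}$$

If $t=b$, then $s\ge5N$, and (18) gives $\|r^{k+1}\|^2\ge m\theta^2/1600\ge3\theta^2$, which is impossible. So Lemma 3(ii) applies. Combining it with (5), (15) and (17), we get
$$\tfrac12\min\{d,d_0\}^2+\|\omega(t)-z\|^2\le(B+1+4ms)\delta.$$
By (18) and (10), this forces $s<4$. The right side is then at most $(B'+1)\delta$, and (11) gives $d<d_0$.

*The bound on $v_{k+1}$.* By (6), (15) and (17),
$$\|r^{k+1}\|^2\le v_k\le\ell(\tau_{k+1})+B'\delta.\tag{19}$$
If $\tau_{k+1}=\tau_k$, the bound follows from $v_{k+1}\le v_k$. Otherwise $t_{k+1}=\tau_{k+1}\in(m\theta,b/2]$. Then Lemma 3(iii) and (19) give
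$$\xi(x^{k+1})\le(\sqrt{B'}+2)\sqrt\delta.$$
By Lemma 3(iv), $\xi(\bar x^{k+1})\le((1-\bar\alpha)\sqrt{B'}+5)\sqrt\delta$. The parameter of $\bar x^{k+1}$ is within $20\theta$ of $\tau_{k+1}$, so it lies in $(0,b)$. The upper bound in Lemma 3(iii) and (15) now give
$$\|\bar r^{k+1}\|^2\le\ell(\tau_{k+1})+\Big(80+\big((1-\bar\alpha)\sqrt{B'}+6\big)^2\Big)\delta.$$
Together with (19) and (10), this gives $v_{k+1}\le\ell(\tau_{k+1})+B\delta$. The induction is complete.

Since $x^N$ is in the core, Lemma 3(iii) and (15) give $\|r^N\|\ge\theta/10$. By Lemma 2,
$$\|r^N\|\ge\frac{\|x^0-x^\star\|}{20\sqrt{20mL_0\,N\Lambda(N,\epsilon)}}.\qquad\square$$

### A.2 Proof of Theorem 2

We need two inequalities for the residual along a segment. The second is a discrete Hardy inequality.

**Lemma 4.** *Let $S$ be nonexpansive and $x,x',y\in\mathbb R^n$. For $s\in[0,1]$, let $\varphi(s)=r(x+s(y-x))-r(x)$. Then*
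$$\langle\varphi(s),x-x'\rangle\le s\langle\varphi(1),x-x'\rangle+sM(x',y)+(1-s)M(x',x),\tag{20}$$
$$\sum_{l\ge0}2^l\|\varphi(2^{-l})\|^2\le12\,M(x,y).\tag{21}$$

*Proof.* Let $p=x-x'$, $q=y-x$ and $a=r(x)-r(x')$. From $M(x',x+sq)\ge0$ we get
$$\langle\varphi(s),p\rangle\le-s\langle\varphi(s)+a,q\rangle-\langle a,p\rangle.$$
From $M(x+sq,y)\ge0$ we get $-\langle\varphi(s),q\rangle\le-\langle\varphi(1),q\rangle$. Also,
$$-\langle\varphi(1)+a,q\rangle=M(x',y)+\langle\varphi(1)+a,p\rangle,\qquad-\langle a,p\rangle=M(x',x).$$
Together these give (20).

Let $\varphi_l=\varphi(2^{-l})$. By (2),
$$2^l\|\varphi_l-\varphi_{l+1}\|^2\le-\langle\varphi_l-\varphi_{l+1},q\rangle.$$
The right sides sum to $M(x,y)$. Let $Z^2$ be the sum in (21), which is finite because $r$ is Lipschitz. The triangle inequality gives $Z\le\sqrt{M(x,y)}+Z/\sqrt2$, and (21) follows. $\square$

Let $D=\|x^0-x^\star\|>0$ and $\psi_N=D/\sqrt{N\Lambda(N,\epsilon)}$. The ball of radius $D$ around $x^\star$ is convex and invariant under $S$. So it contains all iterates and nominal points. Below, the terms $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ and are uniform in everything except $\bar\alpha$. Intervals of indices consist of integers.

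We show that there are $C_1$ and $N_1\ge25$, depending only on $\bar\alpha$, such that
$$\|r^{3N}\|\le\max\{\tfrac12\|r^N\|,\ C_1\psi_N\}\qquad(N\ge N_1).\tag{22}$$
This implies the theorem. Indeed, $\psi_N\le2\psi_{3N}$ for $N\ge25$, and $\|r^{N_1}\|\le\|r^0\|\le2D$. So (22) bounds $\|r^N\|/\psi_N$ along $N=3^iN_1$. Monotonicity of $\|r^N\|$ covers all other $N$.

Let $\varrho=\|r^{3N}\|$. To prove (22), we may assume that $\varrho>\frac12\|r^N\|$ and $\varrho>\psi_N$. Then
$$\varrho\le\|r^i\|\le2\varrho\quad(N\le i\le3N),\qquad D^2\le\varrho^2N\log(2+N).\tag{23}$$
The plan is to find one chord on which $M$ is small and all candidates were rejected.

*The accepted moves are small in total.* Let $I=[N,3N)$. Let $s_i$ be the value of $s$ accepted in iteration $i$, with $s_i=0$ if no candidate was accepted. By (7), $\prod_{i\in I}(1-s_i/8)>\frac12$. Hence
$$\sum_{i\in I}s_i\le6,\qquad\sum_{i\in I}\|x^{i+1}-\bar x^i\|\le12D.\tag{24}$$
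In particular, only $O(N^{1/4})$ iterations in $I$ accept a candidate.

*The quantity $M$ is small on average.* Inequality (2) gives the following standard estimate for averaged operators (see [1]):
$$2\bar\alpha(1-\bar\alpha)M(x^i,x^j)\le\|x^i-x^j\|^2-\|\bar x^i-\bar x^j\|^2.$$
Since all distances are at most $2D$,
$$\|x^{i+1}-x^{j+1}\|^2\le\|\bar x^i-\bar x^j\|^2+4D\big(\|x^{i+1}-\bar x^i\|+\|x^{j+1}-\bar x^j\|\big).$$
We sum over the pairs in $I^2$ with a fixed difference $j-i$. The sum telescopes, and (24) gives $2\bar\alpha(1-\bar\alpha)\sum M(x^i,x^j)\le100D^2$. Summing over all differences gives
$$\sum_{i,j\in I}M(x^i,x^j)=O(ND^2).\tag{25}$$

*Most short stretches are nearly straight.* Let $H=\lceil N^{1/10}\rceil$ and $\kappa=N^{-1/3}$. Call $i\in I$ *bad* if $s_i>0$ or $\|\bar r^i-r^i\|>\kappa\varrho/H$. By (3) and (23),
$$\sum_{i\in I}\|\bar r^i-r^i\|^2=O(\varrho^2),$$
as in [10, Theorem 4]. So there are $O(N^{1/4}+H^2/\kappa^2)=O(N^{13/15})$ bad indices.

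Call $k\in[2N,3N)$ *good* if $[k-H,k)$ contains no bad index. All but $O(N^{29/30})$ of these $k$ are good. For a good $k$, the preceding $H$ steps are nominal, and
$$\|r^i-r^k\|\le\kappa\varrho\qquad(k-H\le i\le k).\tag{26}$$

*Choice of the chord.* By (24), $\|\sum_{j\in[N,2N)}r^j\|\le14D/\bar\alpha$. Fix a good $k$. By (23), the average of $\langle r^j,r^k\rangle$ over $j\in[N,2N)$ is $o(\|r^k\|^2)$, and each term is at least $-2\|r^k\|^2$. So a fraction of at least $\frac15-o(1)$ of these $j$ satisfy
$$\langle r^j,r^k\rangle\le\tfrac12\|r^k\|^2.\tag{27}$$
For large $N$, there are therefore at least $N^2/6$ pairs $(k,j)$ with $k$ good and (27). By (25), one of them satisfies
$$M(x^k,x^j)+M(x^{k-H},x^j)=O(D^2/N).\tag{28}$$

*Rejection on every scale.* We apply Lemma 4 with $x=x^k$, $x'=x^{k-H}$ and $y=x^j$. Let $R=\|r^k\|$. By (26),
$$x-x'=\bar\alpha H(r^k+w),\qquad\|w\|\le\kappa R,\qquad M(x',x)\le2\bar\alpha H\kappa R^2.$$
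By (27) and (23), $\langle\varphi(1),r^k\rangle\le-R^2/2$ and $\|\varphi(1)\|\le3R$. By (28) and (23), $M(x',y)/H=o(R^2)$. For $s\ge N^{-1/4}$ we have $\kappa=o(s)$. So dividing (20) by $\bar\alpha H$ gives, uniformly in such $s$,
$$2\langle\varphi(s),r^k\rangle\le2\kappa R\|\varphi(s)\|-(1-o(1))sR^2\le\|\varphi(s)\|^2-(1-o(1))sR^2.$$

Iteration $k-1$ rejected all its candidates, and $x^k=\bar x^{k-1}$. Hence every $s=2^{-l}\ge\max\{8\epsilon,N^{-1/4}\}$ with $l\ge0$ satisfies
$$\|r^k+\varphi(s)\|^2>(1-s/8)^2R^2\ge(1-s/4)R^2.$$
For large $N$, the last two displays give $\|\varphi(s)\|^2\ge sR^2/4$ for all these $s$. By (27), this bound also holds for $s=1$, whatever the value of $\epsilon$. Now (21) and (28) give
$$\frac{\varrho^2}4\max\Big\{1,\ \log_2\min\Big\{\frac1{8\epsilon},N^{1/4}\Big\}\Big\}\le12\,M(x^k,x^j)=O(D^2/N).$$
The maximum is at least an absolute constant times $\Lambda(N,\epsilon)$. So $\varrho=O(\psi_N)$, which proves (22). $\square$

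### A.3 Proof of Theorem 3

Take the constants of Appendix A.1 for $\sigma=1$. Let $K=5(B'+81)/m$ and $N'=\lceil K+N_0\rceil N$. We use the operator (9) with horizon $N'$ and tolerance $\epsilon/2$.

Let $(x^k)$ be $(0,\epsilon)$-admissible, and suppose that its first $k<N'$ steps are also $(1,\epsilon/2)$-admissible. Then the estimates of Appendix A.1 hold up to index $k$. By (19), or the base case if $k=0$, and by Lemma 3,
$$\theta^2/100\le\|r^k\|^2\le\ell(\tau_k)+B'\delta,\qquad\|\bar r^k\|^2\ge\ell(\tau_k)-81\delta.$$
Since $\delta=\theta^2/(20mN')$ and $K/N'\le1/N\le\epsilon$, we get
$$\|\bar r^k\|^2\ge(1-K/N')\|r^k\|^2\ge(1-\epsilon)\|r^k\|^2.$$
Therefore
$$(1-\epsilon)^2\|r^k\|^2\le(1-\epsilon)\|\bar r^k\|^2\le(1-\epsilon/2)^2\|\bar r^k\|^2,$$
and the next step is $(1,\epsilon/2)$-admissible too.

By induction this holds for the first $N'$ steps, so $\|r^N\|\ge\theta/10$. Since $N'\Lambda(N',\epsilon/2)$ is at most a constant times $N\Lambda(N,\epsilon)$, the theorem follows. $\square$

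### A.4 Proof of Theorem 4

Admissibility is immediate from (8). Let $P(x)=\langle r(x),x-x^0\rangle$. We show that
$$P(x^k)\ge\tfrac k2\|r^k\|^2.\tag{29}$$
This is the usual invariant of the Halpern iteration [4, 18], which also underlies the adaptive anchoring in [12]. What has to be checked is that the line search preserves it.

The case $k=0$ is trivial. Assume (29), and let $x_\beta=\beta x^0+(1-\beta)Sx^k$ and $r_\beta=r(x_\beta)$. Then
$$x_\beta-x^k=(1-\beta)r^k-\beta(x^k-x^0)=r^k-\tfrac\beta{1-\beta}(x_\beta-x^0).$$
In (2) for $x^k$ and $x_\beta$, we pair the first expression with $r^k$ and the second with $r_\beta$. Using (29), this gives
$$\tfrac\beta{1-\beta}P(x_\beta)\ge\tfrac{\beta(k+2)}2\|r^k\|^2+\tfrac12\big(\|r_\beta\|^2-\|r^k\|^2\big).$$

If $\beta_k=\frac1{k+2}$, this is (29) for $k+1$. Otherwise $\|r_\beta\|>\|r^k\|$ for all $\beta\in(\beta_k,\frac1{k+2}]$. For these $\beta$,
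$$P(x_\beta)\ge(1-\beta)\tfrac{k+2}2\|r^k\|^2\ge\tfrac{k+1}2\|r^{k+1}\|^2.$$
Letting $\beta\downarrow\beta_k$ gives (29) for $k+1$.

Finally, (2) gives $\langle r^N,x^\star-x^N\rangle\ge\frac12\|r^N\|^2$. Adding (29), we obtain
$$\tfrac{N+1}2\|r^N\|^2\le\langle r^N,x^\star-x^0\rangle\le\|r^N\|\,\|x^0-x^\star\|.\qquad\square$$
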